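# Greedy Sensor Selection with Fresh Monte Carlo Samples: A Short Proof, and a Counterexample for Reused Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*— Hespanha and Garagić reduce sensor selection for binary detection to the maximization of a monotone submodular expected value, and state a high-probability guarantee for a Monte Carlo greedy algorithm. We give a short, self-contained proof of this guarantee, with a smaller failure probability, under their variance and boundedness assumptions and for the algorithm that draws fresh samples at each iteration. The proof applies the classical greedy recursion to an exponential moment. Their theorem is printed for an algorithm that reuses one batch of samples. We show by an explicit example that it is false in that form, and we prove a weaker bound that does hold under reuse. Short proofs of their reduction are also included.**

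## I. Introduction

A detector that can read only $K$ out of $L$ sensors must choose them before seeing any measurement. Hespanha and Garagić [7] approach this choice in two steps. They first bound the error of the optimal detector through an expected Kullback–Leibler (KL) divergence, which is submodular for conditionally independent sensors. They then maximize this expectation greedily, using averages of $M$ samples in place of exact values. Their main algorithmic result [7, Theorem 3] states that sampling costs little with high probability.

The argument in [7] has four parts: an imported theorem on inexact greedy selection, an imported tail inequality, a lemma that sums this inequality over the set of bad candidates, and a union bound over the iterations. We replace them by a single recursion for an exponential moment of the optimality gap (see Section IV). Beyond elementary calculus, it uses only the inequalities of Jensen and Markov. It also improves the failure probability from $\delta$ to $(\delta/K)^{cK}$ whenever $\delta\le 1$, where $c\ge 1-e^{-1}$.

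One change to the statement is needed. We require fresh samples at each iteration, whereas [7] reuses a single batch. **We do not prove [7, Theorem 3] as printed, because it is false.** The proof of [7, Lemma 2] treats the previously selected set as independent of the samples that selected it. Section V gives instances in which the claimed failure probability tends to zero and the true one equals one. Fresh samples supply the missing independence without increasing the number of function evaluations.

The reduction in [7] is unaffected. We prove its error bound [7, Theorem 1] in full, along with the submodularity of the objective, in Section III.

### A. Related Work

The greedy recursion is due to Nemhauser, Wolsey, and Fisher [12]. Versions with inexact steps appear in [15] and in [2], the latter being the one used in [7]. The usual way to handle sampling is to make every iteration accurate with high probability and then apply a union bound [7, 11, 14]. For a different randomized greedy algorithm, [5] applies Bernstein's inequality to the losses accumulated over the iterations. Our ingredients are also standard. Bernstein's moment estimate and the bound of a maximum by a sum of exponentials can be found in [1], and inductions on exponential moments are used for stochastic gradient descent in [4]. We are not aware of an earlier use of this combination for the guarantee considered here.

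The risks of reusing samples are well known in adaptive data analysis [3], and greedy algorithms are known to be sensitive to persistent noise [9, 10]. Our counterexample differs from the latter results in that the noise is the error of an empirical mean with uniformly bounded increments. It is built from Reed–Solomon codes [13].

We claim no novelty for Section III. It uses the convexity argument behind the Hellman–Raviv bound [6] and the submodularity of information gain from [11]. The original proofs are in the report [8], with which we have not compared ours.

## II. Problem Formulation

Let $\theta\in\{0,1\}$ be a random variable and let $y_\ell$, $\ell\in\mathcal L:=\{1,\dots,L\}$, be the sensor measurements. For $X\subset\mathcal L$, write $y_X:=(y_\ell)_{\ell\in X}$ and $p_X:=\mathrm P(\theta=1\mid y_X)$. A false alarm costs $A>0$ and a miss costs $B>0$, with $A+B=1$. Given $y_X$, the two possible decisions have expected costs $A(1-p_X)$ and $Bp_X$, so the optimal detector has cost

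$$J^*(X)=\mathrm E\big[\min\{A(1-p_X),\,Bp_X\}\big].$$

The goal is to make $J^*(X)$ small subject to $|X|\le K$, where $1\le K\le L$.

We abbreviate $X\cup\{x\}$ by $X+x$. A set function $f$ is *monotone* if its increments $f(X+x)-f(X)$, $x\notin X$, are nonnegative, and *submodular* if they do not increase as $X$ grows.

## III. Optimality Bound

Fix a reference probability $\bar p\in(0,1)$ and define

$$h(p):=p\log\frac p{\bar p}+(1-p)\log\frac{1-p}{1-\bar p},\qquad J_{\rm sub}(X):=\mathrm E[h(p_X)].$$

Thus $h$ is the KL-divergence from the reference distribution, and it is convex. Set

$$\eta:=\max\{h(0),h(1)\},\qquad \kappa:=\frac{\eta-h(A)}{AB}.$$

*Theorem 1 ([7, Theorem 1]):* For every $X\subset\mathcal L$,

$$\kappa J^*(X)\le\eta-J_{\rm sub}(X).$$

When $\bar p=1/2$, the constants are $\eta=\log2$ and $\kappa=\frac1A\log(1+\frac AB)+\frac1B\log(1+\frac BA)$. □

*Proof of Theorem 1.* Let $w:=\min\{(1-p_X)/B,\ p_X/A\}$, so that $\mathrm E[w]=J^*(X)/(AB)$. The number $p_X$ is the convex combination of $0$, $A$, $1$ with weights $1-p_X-wB$, $w$, $p_X-wA$. Hence $h(p_X)\le wh(A)+(1-w)\eta$, and taking expectations gives the bound. For $\bar p=1/2$ we have $\eta-h(A)=-A\log A-B\log B$, which gives the stated $\kappa$. ∎

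*Lemma 1:* If the measurements are conditionally independent given $\theta$, then $J_{\rm sub}$ is monotone and submodular. □

*Proof of Lemma 1.* Write $H$ for entropy and $I$ for mutual information. Up to an additive constant, $J_{\rm sub}(X)$ equals $-H(\theta\mid y_X)$. For $\ell\notin X$, the chain rule and conditional independence therefore give

$$J_{\rm sub}(X+\ell)-J_{\rm sub}(X)=I(y_\ell;\theta\mid y_X)=I(y_\ell;\theta)-I(y_\ell;y_X).$$

The middle expression is nonnegative, and the last one does not increase as $X$ grows. ∎

## IV. Stochastic Submodular Optimization

From now on, $f(X)=\mathrm E[F(X,z)]$ is any real-valued monotone submodular function with $f(\varnothing)\ge0$, where $z$ is a random variable. The functions $F(\cdot,z)$ need not be monotone or submodular.

*Algorithm 1 (Monte Carlo greedy):* Start from $X_0=\varnothing$. For $k=1,\dots,K$:

1) Take a batch $z_{k,1},\dots,z_{k,M}$ of independent copies of $z$, and let $f_k(X):=\frac1M\sum_{m=1}^MF(X,z_{k,m})$.
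2) Choose $x_k\notin X_{k-1}$ to maximize $f_k(X_{k-1}+x_k)$, and set $X_k=X_{k-1}+x_k$.

Ties may be broken by any rule that does not consult later batches. The samples are *fresh* if the $K$ batches are independent, and *reused* if they are identical. □

Algorithm 2 of [7] is the version with reused samples. As in [7], the noise is measured through the differences

$$G:=F(X+x,z)-F(X+x',z).$$

We assume that there are constants $\sigma>0$ and $\Delta\ge0$ such that

$$\operatorname{Var}[G]\le\sigma^2,\qquad G-\mathrm E[G]\le\Delta\quad\text{almost surely},\tag{1}$$

for each possible value $X$ of $X_0,\dots,X_{K-1}$ and all $x,x'\notin X$. The case $\sigma=0$ follows by taking a limit.

Fix any set $X^*$ with $|X^*|\le K$ and any $\bar\epsilon>0$, and define

$$a:=1-\frac1K,\qquad c:=1-a^K\ge1-e^{-1},\qquad \beta:=\frac12\,\frac{\bar\epsilon^2M}{K^2\sigma^2+K\Delta\bar\epsilon/3}.$$

We say that the algorithm *fails* if

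$$f(X_K)<c\,\big(f(X^*)-\bar\epsilon\big).$$

In this notation, [7, Theorem 3] asserts that the probability of failure is at most $KLe^{-\beta}$.

*Theorem 2 (Fresh samples):* Let $f$ be monotone and submodular with $f(\varnothing)\ge0$, and assume (1). With fresh samples, Algorithm 1 fails with probability at most

$$\big(Le^{-\beta}\big)^{cK}.\tag{2}$$

In particular, it fails with probability at most $KLe^{-\beta}$. □

The last assertion is trivial if $Le^{-\beta}>1$. Otherwise it follows from (2), because $cK=1+a+\dots+a^{K-1}\ge1$.

*Remark 1 (Complexity):* By (2), the failure probability is at most $\delta\in(0,1)$ as soon as

$$M\ge2\Big(\frac{K^2\sigma^2}{\bar\epsilon^2}+\frac{K\Delta}{3\bar\epsilon}\Big)\Big(\log L+\frac1{cK}\log\frac1\delta\Big).$$

The corresponding condition in [7] has $\log(KL/\delta)$ as its last factor. Fresh sampling draws $KM$ samples rather than $M$, but both versions evaluate $F$ at most $MKL$ times. □

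*Remark 2 (Detection):* For conditionally independent sensors, take $z=y_{\mathcal L}$ and $F(X,z)=h(p_X)\in[0,\eta]$. Then (1) holds with $\sigma=\eta$ and $\Delta=2\eta$. With fresh samples, Theorems 1 and 2 give

$$\kappa J^*(X_K)\le\eta-c\Big(\max_{|X|\le K}J_{\rm sub}(X)-\bar\epsilon\Big),$$

except with probability at most (2). □

### A. Proof of Theorem 2

Set

$$\epsilon:=\frac{\bar\epsilon}K,\qquad s:=\frac{\epsilon}{\sigma^2+\Delta\epsilon/3},\qquad t:=Ms,$$

so that $t\epsilon=2\beta$. For completeness, we first derive Bernstein's moment estimate.

*Lemma 2:* If $\mathrm E[V]=0$, $\mathrm E[V^2]\le\sigma^2$, and $V\le\Delta$, then $\mathrm E[e^{sV}]\le e^{s\epsilon/2}$. □

*Proof of Lemma 2.* The second derivative of $(3-u)e^u$ is $(1-u)e^u\le1$, so $(3-u)e^u\le3+2u+u^2/2$. For $u<3$, this rearranges to

$$e^u\le1+u+\frac{u^2}{2(1-u/3)}.$$

Take $u=sV$. Since $1-u/3\ge1-s\Delta/3=s\sigma^2/\epsilon>0$, we get $\mathrm E[e^{sV}]\le1+s\epsilon/2\le e^{s\epsilon/2}$. ∎

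*Proof of Theorem 2.* Let $g(X):=f(X^*)-f(X)$. For each $X$ with $|X|<K$, fix an element $x^*=x^*(X)\notin X$ that maximizes $f(X+x^*)$. Monotonicity and submodularity give

$$g(X)\le f(X\cup X^*)-f(X)\le K\big(f(X+x^*)-f(X)\big),$$

that is, $g(X+x^*)\le a\,g(X)$.

For a fixed possible value $X$ of $X_{k-1}$ and $x\notin X$, the sampling error

$$N_k(X,x):=(f_k-f)(X+x)-(f_k-f)(X+x^*)$$

is an average of $M$ independent copies of $G-\mathrm E[G]$, with $x'=x^*$. By Lemma 2,

$$\mathrm E\big[e^{tN_k(X,x)}\big]\le e^{Ms\epsilon/2}=e^\beta.\tag{3}$$

The algorithm ensures that $f_k(X_k)\ge f_k(X_{k-1}+x^*)$. Hence $g(X_k)\le g(X_{k-1}+x^*)+N_k(X_{k-1},x_k)$, and so

$$g(X_k)\le a\,g(X_{k-1})+N_k(X_{k-1},x_k).\tag{4}$$

Multiply by $t$, exponentiate, and bound $e^{tN_k(X_{k-1},x_k)}$ by its sum over all candidates. The $k$th batch is independent of $X_{k-1}$, so (3) applies conditionally on $X_{k-1}$. Together with Jensen's inequality, this yields

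$$\mathrm E\big[e^{tg(X_k)}\big]\le Le^\beta\,\mathrm E\big[e^{atg(X_{k-1})}\big]\le Le^\beta\Big(\mathrm E\big[e^{tg(X_{k-1})}\big]\Big)^a.$$

Iterating from $g(\varnothing)\le f(X^*)$, we obtain

$$\mathrm E\big[e^{tg(X_K)}\big]\le(Le^\beta)^{cK}e^{ta^Kf(X^*)}.$$

Failure means that $g(X_K)>a^Kf(X^*)+cK\epsilon$. By Markov's inequality, its probability is at most $(Le^\beta)^{cK}e^{-cKt\epsilon}=(Le^{-\beta})^{cK}$. ∎

## V. Reuse of Samples

Inequalities (3) and (4) do not depend on the batches being independent. They give the following guarantee for the unmodified algorithm of [7].

*Proposition 1 (Reused samples):* Under the assumptions of Theorem 2 on $f$ and $F$, Algorithm 1 with reused samples fails with probability at most $KL^Ke^{-\beta}$. □

*Proof of Proposition 1.* Now $N_k=N$ does not depend on $k$. Let $W$ be the sum of $e^{tN(X,x)}$ over all possible values $X$ of $X_0,\dots,X_{K-1}$ and all $x\notin X$. There are at most $KL^K$ terms, so $\mathrm E[W]\le KL^Ke^\beta$. Iterating (4) gives $g(X_K)\le a^Kf(X^*)+cKt^{-1}\log W$. Failure therefore forces $W>e^{t\epsilon}=e^{2\beta}$, and Markov's inequality completes the proof. ∎

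The next result shows that $L^K$ cannot be replaced by $L$.

*Theorem 3 (Counterexample):* Let $q\ge5$ be prime, $K=4q$, and $L=q^2+4q$. There are $F$ and $z$ with the following properties:

1) $f$ is monotone and submodular, $f(\varnothing)=0$, and $\max_{|X|=K}f(X)=K$.
2) $|G|\le38$ for all $X,x,x',z$.
3) If $M\le K/16$, then Algorithm 1 with reused samples returns a set with $f(X_K)\le K/4$, for every sample and every tie-breaking rule. □

To compare with [7, Theorem 3], take an optimal $X^*$, $\bar\epsilon=K/2$, and $M=\lfloor q/4\rfloor$. The algorithm always fails, because $cK/2>K/4$. On the other hand, property 2 gives $\sigma\le38$ and $\Delta\le76$, however the maxima that define these constants in [7] are read. Thus

$$\beta=\frac M{8\sigma^2+4\Delta/3}\ge\frac M{12000},$$

and the claimed failure probability $KLe^{-\beta}$ tends to zero as $q\to\infty$.

For these instances and this $\bar\epsilon$, Proposition 1 shows that $M=O(K\log K)$ reused samples suffice for any fixed confidence level. Its sample requirement is therefore tight here up to a logarithmic factor.

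### A. Proof of Theorem 3

The idea is to make the greedy algorithm record its samples in the selected set. It then completes this record to a codeword, at which worthless elements look attractive on those same samples.

*Construction.* Let $z$ be uniform on the field $\mathbb F_q$. The ground set is the disjoint union of the plane $\mathbb F_q^2$ and a set $D$ of $K$ *decoys*. For $R\subset\mathbb F_q$ and $Y\subset\mathbb F_q^2$, define

$$\Gamma_R:=\Big\{\Big(u,\prod_{v\in R}(u-v)\Big):u\in\mathbb F_q\Big\},\qquad \phi_R(z):=\mathbf 1_{\{z\in R\}}-\frac{|R|}q,$$

$$r_R(Y):=\max\Big\{0,\ 1-\frac2q\,|Y\triangle\Gamma_R|\Big\},$$

where $\triangle$ denotes symmetric difference. Given a subset $X$ of the ground set, let $Y:=X\cap\mathbb F_q^2$ and $T:=\{u:(u,0)\in Y\}$, and set

$$F(X,z):=|Y|+\mathbf 1_{\{Y\subset\Gamma_T\}}\,\phi_T(z)+2|X\cap D|\sum_{|R|\le q/4}r_R(Y)\,\phi_R(z).\tag{5}$$

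*Property 1.* Each $\phi_R$ has mean zero, so $f(X)=|Y|$. This function is monotone and modular. Its maximum over sets of size $K$ is $K$, because $K\le q^2$.

*Property 2.* Distinct sets $R,R'$ of size at most $q/4$ give distinct polynomials of degree at most $q/4$. Therefore

$$|\Gamma_R\cap\Gamma_{R'}|\le q/4,\qquad|\Gamma_R\triangle\Gamma_{R'}|\ge3q/2.\tag{6}$$

If $r_R(Y)>0$ and $r_{R'}(Y')>0$ with $|Y\triangle Y'|\le1$, then $|\Gamma_R\triangle\Gamma_{R'}|<q+1\le3q/2$, so $R=R'$. Consequently, the sum in (5) has absolute value at most $1$, and it changes by at most $2/q$ when a point is added to $Y$.

Adding a decoy thus changes $F$ by at most $2$. Adding a point of the plane changes it by at most $1+2+2K\cdot2/q=19$. Hence $|G|\le38$.

*Property 3.* Let $S$ be the set of sampled values, so that $|S|\le M\le q/4$, and let $\hat\phi_R$ be the empirical mean of $\phi_R$. Adding a new element of $S$ to $R$ raises $\hat\phi_R$ by at least $1/M-1/q>0$. Adding any other new element lowers it by $1/q$. In particular, $\hat\phi_T\ge0$ for $T\subset S$. Also $\hat\phi_S=1-|S|/q\ge3/4$. Below, the *gain* of an element is the resulting increment in the empirical mean of (5).

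Suppose first that $X=T\times\{0\}$ with $T\subsetneq S$, as is true initially. The middle term of (5) then has empirical mean $\hat\phi_T$. The last term remains zero after any single addition, since either there is no decoy or $|Y|\le q/4$. The gains are as follows:

- A point $(u,0)$ with $u\in S\setminus T$ has gain greater than $1$.
- Any other point of the plane has gain at most $1$, because the middle term becomes $0$, $\hat\phi_T$, or $\hat\phi_T-1/q$.
- A decoy has gain $0$.

After $|S|$ iterations, the selected set is therefore $S\times\{0\}$.

We claim that $S\times\{0\}\subset Y\subset\Gamma_S$ at all later iterations. Suppose that this holds for the current set. Then $T=S$, and the middle term has empirical mean $\hat\phi_S$. Only $R=S$ can contribute to the sum in (5), even after one more point is added. Indeed, for $R\ne S$, (6) shows that at least $3q/4-1\ge q/2$ points of $\Gamma_R$ are missing. The gains are now as follows:

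- A point of the plane outside $\Gamma_S$ has gain less than $1$. The middle term drops to $0$ or $\hat\phi_S-1/q$, and $r_S$ does not increase.
- A point of $\Gamma_S\setminus Y$ has gain at least $1$. The middle term is unchanged, and $r_S$ does not decrease.
- If $Y=\Gamma_S$, an unused decoy has gain $2\hat\phi_S\ge3/2$. Such a decoy exists because $|X|<K=|D|$.

An element of the second or third kind is always available, so one of the first kind is never selected. This proves the claim, and hence $f(X_K)\le|\Gamma_S|=q=K/4$. ∎

## VI. Conclusions

With fresh samples, the guarantee stated by Hespanha and Garagić follows, in a stronger form, from one recursion on an exponential moment. With reused samples, it is false for general monotone submodular expectations, but it becomes true when $L$ is replaced by $L^K$. Our counterexample is not constructed from a detection problem. We have not determined whether the printed bound holds under reuse for the particular function $F(X,z)=h(p_X)$.
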